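# Enforcing Browser Anonymity without Knowing the Scripts in Advance

Claude

*Autonomous unpublished manuscript*

**Abstract:** A browser is $t$-private if nothing it tells a tracker raises the probability of any identity above $t$. When the whole fingerprinting program is known, a linear program finds the enforcement that disturbs the fewest users. An interactive tracker, however, chooses each script after reading the previous answers. We determine what this costs, assuming that users are equally likely a priori and that the population statistics are known. For deterministic scripts, a simple monitor is $t$-private in sessions of any length and alters the answers of at most $\varphi^2=(3+\sqrt5)/2$ times as many users, in expectation, as the best mechanism that knows the tracker's entire strategy. This constant is optimal as $t\to0$. For probabilistic scripts with known output probabilities, we measure loss in total variation. If the best informed mechanism loses $\delta$, a second monitor loses at most $26\,\delta\ln(e/\delta)$, and the logarithm is necessary. For $t=1/k$ with $k$ an integer, the best ratio valid for all populations and all probabilistic sessions is exactly $k$.

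**Key-words:** browser fingerprinting, runtime enforcement, quantitative information flow, competitive analysis

## 1 Introduction

Besson, Bielova and Jensen [3] gave randomised defences against fingerprinting a precise guarantee, *$t$-privacy*, and two ways to obtain it. If the program is known, a linear program gives an optimal randomisation. If it is unknown, a fixed randomisation protects against every program, but it also disturbs harmless ones.

A browser is in neither situation. It sees each script on arrival, and must answer before it sees the next. The natural goal is a *monitor* that is safe against every tracker and that, on each website, does about as well as a mechanism designed for that website. We show to what extent this goal can be met.

**Example 1.** A site has 50 visitors with distinct configurations, and $t=1/25$. Its first script tests for a font that 26 visitors have. The other 24 are slightly too few to answer safely. If one of the 26 pretends to lack the font, everybody else can tell the truth.

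### 1.1 Existing mechanisms on the example

Rejecting unsafe queries [9] denies service to all 50 visitors. The greedy and decentralised algorithms of [3] leave safe users untouched, so the other 24 must all lie. The fixed randomisation of [3] gives about 24 wrong answers on average. Of these approaches, only the exact linear program asks a safe user for just the *cover* that is needed.

Cover is a gamble, however. If a second script gives each of the 24 a different answer, then most of them must lie anyway, and the first lie was wasted. A monitor has to decide how much cover to buy before it knows whether the group will stay together.

### 1.2 Attacker model and assumptions

As in [3], the tracker is computationally unbounded, knows the population and the mechanism, and observes the outputs of one uniformly chosen user. In addition, it may submit any finite number of scripts adaptively. Its own coins are regarded as fixed, and our bounds hold for each of their values. Visits that it can link count as one session. Timing is not observable.

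Also as in [3], the defender knows the population and can determine how a given script behaves on it. It knows nothing about future scripts, or about the length of the session.

### 1.3 Organisation of the paper

Sections 2 and 3 define the model. Section 4 treats deterministic scripts, Section 5 probabilistic scripts, and Section 6 other priors. Section 7 discusses earlier work. All proofs are in the Appendix.

### 1.4 Contributions

- For deterministic scripts, a $t$-private monitor whose loss is at most $\varphi^2\approx2.618$ times the optimum. For each output bit it needs only two population counts and a flag recording whether the user has lied.
- A lower bound of $\varphi^2-O(t)$ for every monitor when $1/t$ is an integer, using three scripts.
- For probabilistic scripts, a $t$-private monitor with loss at most $26\,\delta\ln(e/\delta)$, where $\delta$ is the optimum. It leaves the distribution of transcripts over the population exactly unchanged.
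- A monitor with ratio $k$ for probabilistic scripts when $t=1/k$, and a lower bound showing that both this ratio (over all population sizes) and the order $\delta\ln(e/\delta)$ are optimal.

## 2 Background on channels and threshold privacy

Let $I$ be a set of $n$ identities and let $1/n\le t\le1$. A *channel* $C$ is a stochastic matrix with rows indexed by $I$. For a vector $q\ge0$ we write $|q|=\sum_iq_i$. We write $\|\cdot\|$ for the $\ell_1$ norm and $x_+$ for $\max(x,0)$. Inequalities and minima of vectors are taken coordinatewise.

**Definition 1** ([3])**.** A channel is *$t$-private* if, under the uniform prior, every posterior probability of an identity is at most $t$. Equivalently, each of its columns lies in the convex cone
$$\mathcal K=\{q\ge0:\ q_i\le t|q|\text{ for all }i\}.$$

We use two classical facts.

*Splitting* [2]. Label the nodes $g$ of a finite probability tree with distributions $\rho(g)$ on $I$ that form a martingale starting at the prior. Let user $i$ move from $g$ to its child $g'$ with probability $\Pr[g'\mid g]\,\rho_i(g')/\rho_i(g)$. The product telescopes, so $g$ is reached with probability $\Pr[g]$ and the posterior at $g$ is $\rho(g)$.

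*Doob's inequality* [6]. A martingale $D_0,\dots,D_m$ satisfies $\Pr[\max_r|D_r|\ge\ell]\le\mathbb E|D_m|/\ell$ for every $\ell>0$.

## 3 Modelling interactive fingerprinting

We identify a script with the channel from identities to answers that it induces. This is the cascade $\mathcal U\otimes\mathcal P$ of the user channel and the program channel in [3]. Its alphabet may contain symbols that no user would produce, such as a refusal.

**Definition 2 (Session).** A *session* $\mathcal T$ is a finite tree of histories of answers, with a script at each internal node. Its leaves are *transcripts*. The *honest channel* $H$ gives the probability $H[i,h]$ that an unprotected user $i$ produces $h$. A session is *deterministic* if all its scripts are.

Scripts at different nodes are unrelated. Configurations may therefore change during a session, provided that the defender knows the resulting scripts when they arrive.

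**Definition 3 (Monitor).** A *monitor* is a randomised procedure, run by the user, that answers each script knowing only the scripts received so far. On a session $\mathcal T$ it induces a channel $M_{\mathcal T}$ from identities to transcripts. It is *$t$-private* if $M_{\mathcal T}$ is $t$-private for every session in the class considered.

Let $q_i(h)$ be the probability that user $i$ produces the history $h$ under a $t$-private monitor. The column $q(h)$ depends only on the scripts submitted along $h$. It lies in $\mathcal K$, and it is the sum of the columns of the children of $h$.

**Definition 4 (Loss).** The *loss* of a channel $C$ on a session is
$$\mathbb L(C)=\frac1n\sum_{i}\sum_{\text{transcripts }h}\big(H[i,h]-C[i,h]\big)_+ .$$
We write $\mathrm{OPT}_t(\mathcal T)$ for the least loss of any $t$-private channel.

The loss is the total variation distance between the honest and the protected laws of the pair (identity, transcript). In a deterministic session, it is the probability that a random user gives at least one wrong answer.

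The benchmark knows the whole tree, and it is at least as strong as the linear program of [3].

**Lemma 1.** *Suppose that configurations are fixed, and regard $\mathcal T$ as a single program. Let $\mathbb U^*$ be the optimum of the linear program of [3], that is, the largest expected number of users who keep their configuration under a $t$-private randomisation. Then $\mathrm{OPT}_t(\mathcal T)\le1-\mathbb U^*/n$, with equality if $\mathcal T$ is deterministic.*

The monitors of Sections 4.1 and 5.1 compute each answer one bit at a time, so we describe them for binary scripts. They only produce histories of positive honest probability, so the bits always decode to a valid answer.

## 4 Enforcement for deterministic scripts

### 4.1 The counting monitor

Let $S(h)$ be the *class* of users whose honest transcript begins with $h$, and let $s(h)=t\,|S(h)|$ be its *size*. A history is *large* if $s(h)\ge1$ and *small* otherwise. Define
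$$w(s)=\min\Big\{1,\ \frac{s}{\sqrt5\,(1-s)}\Big\}\quad(0\le s<1),\qquad w(s)=1\quad(s\ge1).$$

At history $h$, the next script splits $S(h)$ into a *majority* of size $a$ and a *minority* of size $b\le a$, with ties broken by a fixed rule. The monitor proceeds as follows.

1. If $a+b<1$, it outputs the majority bit.
2. Otherwise it chooses a bit $x$. If the user has not lied so far, $x$ is her true bit. If she has, $x$ is drawn afresh and is the majority bit with probability $a/(a+b)$. Then:
   - If $b\ge1$, it outputs $x$.
   - If $b<1$, it sets $\omega=\min\{a,w(b)\}$. It outputs the minority bit with probability $\omega$ if $x$ is the minority bit, and with probability $\omega(1-b)/a$ if $x$ is the majority bit.

**Example 2.** In Example 1 we have $a=1.04$, $b=0.96$ and $\omega=1$. The 24 visitors tell the truth, and each of the 26 lies with probability $1/26$.

**Theorem 1.** *Let $1/n\le t\le1$. On every deterministic session, the counting monitor is $t$-private and satisfies*
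$$\mathbb L(M_{\mathcal T})\le\varphi^2\cdot\mathrm{OPT}_t(\mathcal T),\qquad\varphi=\tfrac{1+\sqrt5}2 .$$
*Every transcript it produces is the honest transcript of some user.*

In particular, a website that is already $t$-private is never disturbed. Repeating a query, or reading one attribute through two interfaces, never exposes a contradiction.

The proof compares both losses with one function of the final classes. Put
$$\alpha=1+\tfrac1{\sqrt5},\qquad\beta=\tfrac{\sqrt5}4\alpha^2,\qquad\psi(s)=\min\{\alpha s,\ \beta(1-s)_+\}.$$
Then $\alpha,\beta\ge1$ and $\alpha+\beta=\varphi^2$. Let $\Psi(h)$ be the sum of $\psi(s(f))$ over the transcripts $f$ extending $h$. The two terms of $\psi$ correspond to dissolving a class and to completing it with cover.

**Lemma 2.** *In a deterministic session, $\Psi(\mathrm{root})\le(\alpha+\beta)\,tn\cdot\mathrm{OPT}_t(\mathcal T)$.*

**Lemma 3.** *In a deterministic session, the counting monitor satisfies $tn\cdot\mathbb L(M_{\mathcal T})\le\Psi(\mathrm{root})$.*

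### 4.2 Optimality

**Theorem 2.** *Let $k\ge2$ be an integer, $t=1/k$, $n=2k^2$ and $j=\lfloor k/\varphi\rfloor$. Suppose that a $t$-private monitor has loss at most $c\cdot\mathrm{OPT}_t+\gamma$, with $c,\gamma\ge0$, on all deterministic sessions of depth at most three. Then*
$$c\ \ge\ \frac{k(j-2)-4k^2\gamma}{j(k-j)}\ =\ \varphi^2-O(t+\gamma).$$

The tracker isolates classes of size about $1/\varphi$ and then breaks up a random subset of them. At that size, cover gains nothing on average. An informed mechanism uses the members of the broken classes to complete the others.

## 5 Enforcement for probabilistic scripts

With noisy measurements, a history no longer determines a class of users. The honest posterior $\pi(h)$ can be any distribution on $I$.

### 5.1 The reserve monitor

By splitting, it is enough to construct online a martingale $\rho$ of distributions in $[0,t]^I$ that stays close to $\pi$. We use the honest transition probabilities of a uniformly random user, and ignore histories of probability zero.

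**Clipping.** We first maintain a martingale $y$ with
$$\min(\pi,t)\le y\le t,\tag{1}$$
starting from the prior. At each child $h'$ of $h$, put
$$y_i(h')=(1-\mu_i)\min(\pi_i(h'),t)+\mu_it,$$
where $\mu_i\in[0,1]$ makes the mean over the children equal to $y_i(h)$. Such a $\mu_i$ exists: the mean is at most $y_i(h)$ for $\mu_i=0$, by concavity, and equals $t$ for $\mu_i=1$.

The vector $y$ respects the threshold but need not sum to one. It remains to absorb the *defect* $D=1-|y|$.

**Phases.** As long as both children have $D=0$, we use $\rho=y$. At the first bit where this fails, a *phase* begins. Its *level* $\ell$ is the largest number in $\{1,\frac12,\frac14,\dots\}$ that does not exceed the mean of $|D|$ over the two children.

From then on, each bit is decided by hidden moves. Let $\theta$ be the current probability that the bit will be 1, initially $\Pr[h1\mid h]$, and put $y=(1-\theta)y(h0)+\theta y(h1)$. The values $\theta\in[0,1]$ for which $|D|\le\ell$ form an interval. A move takes $\theta$ to one of the two ends of this interval, preserving its mean. After the move:

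- If $\theta\in\{0,1\}$, the bit is released.
- If $|D|=\ell$, a new phase begins, with level $2\ell$. After level 1 comes a *last phase*, with no bound on $D$.

Every move releases a bit or ends a phase, so the refined tree is finite.

**Reserves.** The monitor keeps a weight $g$, initially 1. Let $y^\circ,D^\circ,\rho^\circ,g^\circ$ be the values at the start of a phase of level $\ell$, and put
$$\lambda=\ell+|D^\circ|,\qquad v=\min(y^\circ,\,t-y^\circ),\qquad\eta=\frac{g^\circ\lambda}{|v|+\lambda},\qquad g=g^\circ-\eta .$$
Throughout the phase,
$$\rho=\rho^\circ+g\,(y-y^\circ)+\eta\,\frac{D-D^\circ}{\lambda}\,v.\tag{2}$$
In the last phase, $\eta=g^\circ$, $g=0$ and $\rho=\rho^\circ$.

Thus a share $\eta$ of the mass stops following $y$ and moves along $v$ to cancel the defect. When $|v|$ is small this share is large, but $y$ then has little room left to move. In every case the phase costs $O(\lambda)$.

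**Theorem 3.** *Let $1/n\le t\le1$. On every session, the reserve monitor is $t$-private and satisfies*
$$\mathbb L(M_{\mathcal T})\le26\,\delta\ln(e/\delta),\qquad\delta=\mathrm{OPT}_t(\mathcal T),$$
*where the bound is 0 for $\delta=0$. The transcript of a uniformly random user has exactly its honest distribution.*

### 5.2 The core monitor

For $p\ge0$, the set $\{q\in\mathcal K:q\le p\}$ is compact and closed under coordinatewise maxima. It therefore has a greatest element, $\mathrm{core}(p)$. Since $\mathcal K$ is closed under addition,
$$\sum_c\mathrm{core}(p_c)\le\mathrm{core}\Big(\sum_cp_c\Big).$$

**Lemma 4 (Completion).** *If $q,a_1,\dots,a_m\in\mathcal K$ and $\sum_ca_c\le q$, then there are $q_c\in\mathcal K$ with $q_c\ge a_c$ and $\sum_cq_c=q$.*

Let $p(h)$ be the honest column of a history $h$. The *core monitor* maintains $q(h)\in\mathcal K$ with $q(h)\ge\mathrm{core}(p(h))$, starting from the all-ones vector. For each script, it applies Lemma 4 to $q(h)$ and the cores of the children. User $i$ then answers $c$ with probability $q_i(hc)/q_i(h)$. This extends the principle of [3] that locally safe users never lie.

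**Theorem 4.** *On every session, the core monitor is $t$-private, and:*

1. *if $t=1/k$ for an integer $k$, then $\mathbb L(M_{\mathcal T})\le k\cdot\mathrm{OPT}_t(\mathcal T)$;*
2. *for every $\varepsilon>0$ with $t/(1+\varepsilon)\ge1/n$, we have $\mathbb L(M_{\mathcal T})\le(1+1/\varepsilon)\cdot\mathrm{OPT}_{t/(1+\varepsilon)}(\mathcal T)$.*

### 5.3 Optimality

Call a monitor *transparent* if its loss is zero whenever $\mathrm{OPT}_t=0$. Any monitor satisfying a bound like that of Theorem 3 or Theorem 4(1) is transparent.

**Theorem 5.** *Let $N>k\ge2$ be integers, $t=1/k$ and $n=N+k-1$. For every transparent $t$-private monitor there is a probabilistic session with*
$$0<\delta=\mathrm{OPT}_t\le\frac1{Nn},\qquad\mathbb L(M_{\mathcal T})\ge\frac1{Nn}\min\Big\{k,\ 1+\ln\frac{N+1}{k+1}\Big\}.$$
*In particular, the loss is at least $k\delta$ if $N\ge(k+1)e^{k-1}$. It is at least $\frac14\delta\ln(e/\delta)$ if $k\ge3$ and $N=k^2+2k$.*

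In this session, a user borrowed as cover is later missed in her own group. That group must borrow another user, and so on, which produces a harmonic sum.

### 5.4 Summary of monitors

| Monitor | Scripts | Loss at most | Optimality |
|---|---|---|---|
| Counting | deterministic | $\varphi^2\delta$ | constant optimal as $t\to0$ |
| Reserve | probabilistic | $26\,\delta\ln(e/\delta)$ | order optimal among bounds independent of $t$ and $n$ |
| Core, $t=1/k$ | probabilistic | $k\delta$ | exact when $n\ge(k+1)e^{k-1}+k-1$ |

## 6 Enforcement for other priors and thresholds

Let the secret have an arbitrary prior $\nu$ of full support. Weight the loss by $\nu$, and require the posterior of each secret $i$ to stay at most $t_i$, where $t_i\ge\nu_i$. Thresholds that depend on the secret are in the spirit of [9]. The choice $t_i=e^\varepsilon\nu_i$ bounds the pointwise maximal leakage by $\varepsilon$ [14].

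**Theorem 6.** *Theorem 3 holds for all such priors and thresholds. Theorem 1 holds when $t_i=e^\varepsilon\nu_i$ with $\varepsilon\ge0$, taking $s(h)=e^\varepsilon\nu(S(h))$. In both cases the benchmark is the best channel satisfying the same thresholds.*

## 7 Related work and Discussion

### 7.1 Enforcing bounds on knowledge

The privacy definition and the linear programming benchmark are from [3]. Kučera *et al.* [10] synthesise enforcement of belief bounds for a given program. Grosse *et al.* [7] find optimal mechanisms for a single release under pointwise maximal leakage.

Several works handle sequences of queries. Mardziel *et al.* [9] and simulatable auditors [8] refuse dangerous queries, and Nabar *et al.* [11] study how many sum queries an auditor can answer. Consistent lying is used in controlled query evaluation [4]. Zhu *et al.* [18] track the attacker's posterior in order to calibrate noise to a mutual information budget. We know of no earlier monitor for posterior thresholds with a proved competitive guarantee on arbitrary sessions.

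The question has a practical history. Chrome's Privacy Budget proposal was discontinued over concerns about breaking websites and exposing new tracking surface [16]. In our model, the monitor's own decisions are covered by the privacy guarantee, and its breakage is bounded in terms of what is unavoidable.

### 7.2 Differential privacy

Privacy filters [13] stop an adaptive interaction before its budget is exceeded. Bun, Steinke and Ullman [5] show that online queries can be much harder than offline ones. Nikolov, Tang and Ullman [12] obtain polylogarithmic competitive ratios for statistical queries on large datasets. These results concern a different privacy notion and a different loss, and are not comparable with ours.

### 7.3 Techniques

The counting monitor uses an asymmetric randomised response [17]. Competitive analysis, including comparison with a handicapped optimum, follows Sleator and Tarjan [15]. Clipping likelihood ratios is standard in the smoothing of max-information [1]. The dyadic sum in Theorem 3 is the one behind Doob's $L\log L$ inequality [6]. The session in Theorem 5 resembles the folklore lost boarding pass puzzle.

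## 8 Conclusions and further work

When population statistics are known, ignorance of future scripts costs at most a factor $\varphi^2$ for deterministic scripts, and a logarithmic factor in the optimal loss for probabilistic ones. Neither cost depends on the length of the session.

Three questions remain. Our monitors use exact statistics, whereas a deployment would have estimates. Our loss treats a session with one wrong answer like a session with many. Finally, the exact ratio for probabilistic scripts is open for populations that are subexponential in $1/t$.

## Appendix

### Proof of Lemma 1

If user $i$ keeps her configuration with probability $r_i$, her row of the protected channel is at least $r_iH[i,\cdot]$. The loss is therefore at most $1-\frac1n\sum_ir_i$.

Conversely, let the session be deterministic and let $C$ be $t$-private. Merge every transcript that no user honestly produces into one that some user does. This preserves privacy and does not increase the loss. Now let user $i$ draw $h$ from her row. She keeps her configuration if $h$ is her honest transcript, and otherwise switches to one that produces $h$. This randomisation is $t$-private and has usability at least $n(1-\mathbb L(C))$. ∎

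### Proof of Lemma 2

Let $C$ be $t$-private. For a transcript $h$, put
$$s=s(h),\qquad x=t\sum_{i\in S(h)}C[i,h],\qquad y=t\sum_{i\in I}C[i,h].$$
Then $x\le s$ and $x\le y$. Privacy says that $C[i,h]\le y$, so $x\le sy$.

Summed over transcripts, both $s$ and $y$ give $tn$. Hence
$$tn\,\mathbb L(C)=\sum_h(s-x)=\sum_h(y-x).$$
It is thus enough to show that $\alpha(s-x)+\beta(y-x)\ge\psi(s)$. This is clear if $s=0$ or $s\ge1$. Otherwise put $\xi=x/s\in[0,1]$. Since $y\ge\xi$,
$$\alpha(s-x)+\beta(y-x)\ge(1-\xi)\,\alpha s+\xi\,\beta(1-s)\ge\psi(s).\qquad∎$$

### Proof of Lemma 3

For $0\le s<1$ and $w=w(s)$ we have
$$s+w(1-s)\le\min\{1,\alpha s\},\qquad s(1-w)+w(1-s)\le\beta(1-s).\tag{3}$$
The first inequality follows from the definition of $w$. The second is clear if $w=1$. Otherwise $w=z/\sqrt5$ with $z=s/(1-s)$. After division by $1-s$, the left side is $\alpha z-z^2/\sqrt5$, whose maximum over $z$ is $\beta$.

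Let $G(h)$ be $t$ times the expected number of users of $S(h)$ who never lie, when the monitor is started at $h$ and they have not lied before. Then $0\le G(h)\le s(h)$. We prove, for every history $h$ and with $s=s(h)$, that
$$s-w(s)\big(G(h)-(1-s)_+\big)\le\Psi(h).\tag{4}$$
At the root, which is large, this is the lemma.

*Small histories.* The monitor follows majority bits from $h$, so $G=G(h)$ is the size of the transcript it reaches. The left side of (4) is $\chi=s+w(1-s)-wG$. Let $m$ be the largest size of a transcript extending $h$.

If $\psi(m)=\alpha m$, then $\psi(x)=\alpha x$ for all $x\le m$. Thus $\Psi(h)=\alpha s\ge\chi$ by (3).

Otherwise $\psi(m)=\beta(1-m)$. Every other transcript extending $h$ has size $x\le1/2$, for which $\psi(x)\ge x$. Hence
$$\Psi(h)\ge\beta(1-m)+s-m.$$
If $m\le s/2$, this is at least $1$, and $\chi\le1$ by (3). If $m>s/2$, the largest transcript is on the majority side of every split, so $G=m$. Then (3) gives
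$$\chi=s(1-w)+w(1-s)+w(s-m)\le\beta(1-s)+s-m\le\Psi(h).$$

*Large histories.* We use induction from the leaves. At a large leaf, $G(h)=s$ and (4) holds. Otherwise, let the majority and minority children have sizes $a,b$ and values $G_a,G_b$, and write $w_a=w(a)$ and $w_b=w(b)$. Adding (4) for the two children, we see that it suffices to prove
$$G(h)\ge w_aG_a+w_bG_b-w_a(1-a)_+-w_b(1-b)_+.\tag{5}$$

- If $b\ge1$, then $G(h)=G_a+G_b$, which is (5).
- If $b<1$ and $\omega=w_b$, then $G(h)=G_a-w_b(1-b)G_a/a+w_bG_b$. Inequality (5) follows from $G_a\le a$.
- If $b<1$ and $\omega=a<w_b$, then $b\le a<w_b\le w_a\le1$, and
$$G(h)=bG_a+aG_b=G_a+G_b-(1-b)G_a-(1-a)G_b.$$
Inequality (5) follows from $G_a\le w_b$ and $G_b\le w_a$. ∎

### Proof of Theorem 1

Lemmas 2 and 3 give the bound on the loss. The majority of a nonempty class is nonempty, and $w(0)=0$, so the monitor never enters an empty class.

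For privacy we prove the following claim by induction from the leaves: if $h$ is large, and the monitor is started at $h$ with a user uniform in $S(h)$, then all final posteriors are at most $t$. At a leaf, the posterior is $1/|S(h)|\le t$.

*The next bit.* If $b\ge1$, the posterior after the next bit is uniform on a large class. Suppose that $b<1$, and put $\omega'=\omega(1-b)/a$. Since $a+b\ge1$, we have $\omega'\le\omega$. We must check that, for each output, the largest likelihood is at most the sum of the likelihoods weighted by size.

For the minority bit, the likelihoods are $\omega$ and $\omega'$, and the weighted sum is $b\omega+a\omega'=\omega$. For the majority bit, the largest likelihood is $1-\omega'$ and the weighted sum is $a+b-\omega$. Their difference is
$$(a+b-\omega)-(1-\omega')=(a+b-1)(1-\omega/a)\ge0 .$$
So the posterior at the next history $h'$ is at most $t$.

*The remaining bits.* If $h'$ is small, the remaining bits do not depend on the user, and we are done.

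Suppose that $h'$ is large. Compare a user outside $S(h')$ with a uniformly random member of $S(h')$, both continuing from $h'$. Condition on reaching a later large history $f$. All users of $S(f)$ are equally likely to produce $f$. Hence the random member either has lied or, if she has not, is uniform in $S(f)$. In both cases her bit $x$ is the majority bit with probability $a/(a+b)$, where $a,b$ are now the sizes at $f$. The same is true of the outsider. At small histories both output the majority bit. Their remaining transcripts therefore have the same law.

It follows that the remaining bits change neither the posterior of any outsider nor the total posterior of $S(h')$. Given $h'$ and membership in $S(h')$, the user is uniform in $S(h')$. By induction, the final posterior of each member, conditioned on membership, is at most $t$. Removing the conditioning can only lower it. ∎

### Proof of Theorem 2

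Divide the users into $k$ blocks of $2k$, and mark $j$ users in each block. For a set $B$ of $k-j$ blocks, the session $\mathcal T_B$ runs three scripts:

1. return the user's block;
2. return whether she is marked;
3. return her identity if she is marked and her block is in $B$, and a constant otherwise.

There are $j(k-j)$ marked users in the blocks of $B$. Assign $k-j$ of them to each of the $j$ other marked classes. Every output then has at least $k$ users, so $n\,\mathrm{OPT}_t(\mathcal T_B)\le j(k-j)$.

The first script alone has optimum 0. Hence at most $n\gamma$ users, in expectation, lie in the first round.

Let $x_u$ be the expected number of marked users of block $u$ who produce the history $(u,\text{marked})$. It does not depend on $B$. By privacy, the column of this history has total at least $kx_u/j$, so other users contribute at least $x_u(k-j)/j$ to it. Contributors from other blocks lied in the first round. The expected number of unmarked users who lie is therefore at least
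$$\frac{k-j}{j}\sum_ux_u-n\gamma.$$

Now consider the $kj$ marked users. In a block $u\notin B$, at most $x_u$ of them are truthful in expectation. Those in the blocks of $B$ have distinct honest transcripts, and each entry of a column is at most $t$ times its total. So at most $tn=2k$ of these are truthful in expectation.

Choose $B$ uniformly at random, so that $\Pr[u\notin B]=j/k$. Then
$$n\,\mathbb E_B\,\mathbb L\ \ge\ kj-2k-n\gamma+\Big(\frac{k-j}{j}-\frac jk\Big)\sum_ux_u\ \ge\ k(j-2)-n\gamma,$$
because $j\le k/\varphi$ implies $k(k-j)\ge j^2$. By assumption, the left side is at most $c\,j(k-j)+n\gamma$. Substituting $n=2k^2$ gives the result. ∎

### Proof of Theorem 3

*Validity.* Each move preserves the mean of $\theta$. Hence $y$ and $D$ are martingales on the refined tree, and each bit has its honest conditional law. Within a move, $\rho$ is an affine function of $y$, so $\rho$ is a martingale too.

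In (2) we have $\eta|v|/\lambda=g$ and $|y|-|y^\circ|=-(D-D^\circ)$. So the coordinates of $\rho$ always sum to 1.

Index the phases begun so far by $j$. Induction on (2) gives
$$\rho=g\,y+\sum_j\eta_j\,(y_j^\circ+\sigma_jv_j),\qquad g+\sum_j\eta_j=1.\tag{6}$$
Here $\sigma_j\in[-1,1]$ is the latest value of $(D-D^\circ)/\lambda$ in phase $j$, and $\sigma_j=0$ in the last phase. By the definition of $v_j$, each vector $y_j^\circ+\sigma_jv_j$ lies in $[0,t]^I$. Therefore $\rho\in[0,t]^I$.

By splitting, the monitor realises this tree with posteriors $\rho$. The tracker sees only the released bits, so its posterior is an average of values of $\rho$. This proves privacy and the last assertion of the theorem. By convexity,
$$\mathbb L(M_{\mathcal T})\le\tfrac12\,\mathbb E\|\pi-\rho\|.$$
Here and below, $\pi,y,\rho,D$ denote final values.

*Cost of clipping.* Let $\Delta=\mathbb E\sum_i(\pi_i-t)_+$. By (1), $(\pi_i-y_i)_+=(\pi_i-t)_+$. Since $\mathbb Ey=\mathbb E\pi$, we get
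$$\mathbb E|D|\le\mathbb E\|\pi-y\|=2\Delta.\tag{7}$$

We claim that $\Delta\le2\delta$. Let $p$ be an honest column, let $q$ be the corresponding column of an optimal channel, and put $A=\{i:p_i>t|p|\}$. Then $t|A|\le1$, and
$$\sum_{i\in A}(p_i-t|p|)\le\sum_{i\in A}(p_i-q_i)+t|A|\,(|q|-|p|)\le|(p-q)_+|+|(q-p)_+| .$$
Summing over transcripts and dividing by $n$ proves the claim.

*Cost of a phase.* A random variable in $[0,t]$ with mean $m$ has mean absolute deviation at most $2\min(m,t-m)$. Hence, conditionally on the start of phase $j$, we have $\mathbb E\|y-y_j^\circ\|\le2|v_j|$. By (6),
$$\|\rho-y\|\le\sum_j\eta_j\big(\|y-y_j^\circ\|+|\sigma_j|\,|v_j|\big).$$
So a phase other than the last contributes at most $3\eta|v|\le3\lambda$ in conditional expectation.

For the first phase, $\lambda=\ell$. By the choice of $\ell$ and Jensen's inequality, $\ell$ is at most the conditional mean of the final $|D|$. By (7), the first phase contributes at most $6\Delta$ overall.

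The phase that follows a phase of level $\ell<1$ has $\lambda=3\ell$, and so contributes at most $9\ell$. The same bound holds for $\ell=1$: the last phase starts with $|y^\circ|\le2$, and contributes at most $2|v|\le4$.

A phase of level $\ell$ ends only if the defect reaches $\ell$ in absolute value. By Doob's inequality and (7), this has probability at most $\min(1,2\Delta/\ell)$. Therefore
$$\mathbb E\|\rho-y\|\le6\Delta+9\sum_{r\ge0}\min(2^{-r},2\Delta).$$

*Conclusion.* With (7) and $\Delta\le2\delta$, we obtain
$$\mathbb L(M_{\mathcal T})\le8\delta+\tfrac92\sum_{r\ge0}\min(2^{-r},4\delta).$$
This is 0 for $\delta=0$, and the theorem is trivial for $\delta>1/2$. For $0<\delta\le1/2$, at most $\log_2\frac1{2\delta}$ indices satisfy $2^{-r}>4\delta$, and the other terms sum to at most $8\delta$. Thus
$$\mathbb L(M_{\mathcal T})\le\delta\big(26+18\log_2(1/\delta)\big)\le26\,\delta\ln(e/\delta).\qquad∎$$

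### Proof of Lemma 4

Let $r=q-\sum_ca_c$. We may assume that $r\ne0$. Put $\sigma_{c,i}=t|a_c|-a_{c,i}\ge0$. Since $q\in\mathcal K$,
$$\mu_i=\frac{r_i}{t|r|+\sum_c\sigma_{c,i}}\in[0,1].$$
Let $\Gamma=t\sum_i\mu_i$ and $g_c=\sum_i\mu_i\sigma_{c,i}$. Summing the $r_i$ gives $(1-\Gamma)|r|=\sum_cg_c$, so $\Gamma\le1$.

Choose $m_c\ge0$ with $\sum_cm_c=|r|$ and $(1-\Gamma)m_c=g_c$. If $\Gamma<1$, take $m_c=g_c/(1-\Gamma)$. If $\Gamma=1$, all $g_c$ vanish and any division of $|r|$ works.

Define $r_{c,i}=\mu_i(\sigma_{c,i}+tm_c)$. Then $\sum_cr_c=r$ and $|r_c|=g_c+\Gamma m_c=m_c$. The vectors $q_c=a_c+r_c$ satisfy
$$q_{c,i}\le a_{c,i}+\sigma_{c,i}+tm_c=t|q_c|.\qquad∎$$

### Proof of Theorem 4

Privacy holds by construction, and
$$n\,\mathbb L(M_{\mathcal T})\le n-\sum_h|\mathrm{core}(p(h))|,$$
where the sum is over transcripts.

Let $C$ be an optimal benchmark channel. For a transcript with honest column $p$ and benchmark column $c$, put $u=\min(c,p)$ and $d=|c|-|u|$. Over all transcripts, the values $|c|$ sum to $n$ and the values $d$ sum to $n\,\mathbb L(C)$. It therefore suffices to show that
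$$|\mathrm{core}(p)|\ge|c|-\kappa d,$$
where $\kappa$ is the claimed ratio. We may assume that $\kappa d<|c|$.

1. Let $W=|c|/k$, so that $u\le W$ and $d<W$. Put $u'=\min(u,W-d)$. If at least $k$ entries of $u$ exceed $W-d$, then $|u'|\ge k(W-d)$. Otherwise $|u'|\ge|u|-(k-1)d=k(W-d)$. In both cases $u'\in\mathcal K$, $u'\le p$ and $|u'|\ge|c|-kd$.

2. Here $|u|>|c|(1-1/\kappa)=|c|/(1+\varepsilon)$, while $u_i\le t|c|/(1+\varepsilon)$. So $u\in\mathcal K$, and $|\mathrm{core}(p)|\ge|c|-d$. ∎

### Proof of Theorem 5

There are $k-1$ *anchors* and $N$ *pool users*. We describe the session by its honest columns, in units of $1/N$. Any division of a column into nonnegative columns is realised by a script.

*The session.* The first script divides the root into two columns. Column $u$ gives $N$ to each anchor and 1 to each pool user. Column $v$ gives 0 to each anchor and $N-1$ to each pool user. Both lie in $\mathcal K$, so a transparent monitor reproduces them exactly.

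Column $v$ is divided into two leaves. One gives 1 to a single pool user $z$ and nothing to the others. The other leaf holds the rest, and lies in $\mathcal K$ because $N-1\ge k$.

From $u$, leaves $f_0,\dots,f_{N-k}$ are split off one at a time. Each gives 1 to every anchor. Leaf $f_0$ contains nothing else. For $r\ge1$, leaf $f_r$ also gives 1 to a pool user $j_r$ not used before. We choose $j_r$ to be the unused user with the smallest entry in the monitor's column at the node being split. This column is determined by the earlier scripts, so the session is well defined.

The final remainder gives $k-1$ to each anchor and 1 to each of $k$ pool users. Its total is $k(k-1)+1$, so it lies in $\mathcal K$.

*The optimum.* The only leaves outside $\mathcal K$ are $f_0$ and the leaf of $z$. Moving the unit of $z$ to $f_0$ repairs both. Hence $0<\delta\le1/(Nn)$.

*Loss below $v$.* Suppose that the monitor gives $x$ to $z$ in her leaf. Privacy forces the other users to put at least $(k-1)x$ there, and this mass is missing from their honest leaf below $v$. The loss is at least $(1-x)_++(k-1)x\ge1$.

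*Loss below $u$.* In $u$, the privacy constraint of every anchor is an equality. A sum of vectors of $\mathcal K$ can have this property only if each summand has it. So every monitor column below $u$ gives the same value $W$ to all anchors, has total $kW$, and gives total $W$ to the pool.

Let $W_r$ be this value at $f_r$, and put $d=\sum_r(1-W_r)_+$. The anchors lose at least $(k-1)d$.

Just before $f_r$ is split off, with $r\ge1$, there are $m=N-r+1$ unused pool users. The monitor's column at that node gives the pool at most
$$N-\sum_{r'<r}W_{r'}\le N-r+d=m-(1-d).$$
So $j_r$ has entry at most $1-(1-d)/m$, and loses at least $(1-d)_+/m$ at $f_r$. Put
$$\Lambda=\sum_{m=k+1}^N\frac1m\ge\ln\frac{N+1}{k+1}.$$
The loss below $u$ is at least $(k-1)d+(1-d)_+\Lambda\ge\min(k-1,\Lambda)$. Adding the loss below $v$ and dividing by $Nn$ proves the main inequality.

*The two special cases.* If $N\ge(k+1)e^{k-1}$, the minimum in the theorem is $k$. If $k\ge3$ and $N=k^2+2k$, the minimum is $1+\ln(k+1)$. In that case $Nn\le2(k+1)^4$, so the minimum is at least $\frac14\ln(eNn)$. The claim follows because $x\ln(e/x)$ is increasing on $(0,1]$. ∎

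### Proof of Theorem 6

For Theorem 3, use the columns of the joint distribution of secret and transcript, and replace $t$ by $t_i$ in coordinate $i$. The set $A$ becomes $\{i:p_i>t_i|p|\}$. The inequality $t|A|\le1$ becomes $\sum_{i\in A}t_i\le1$, which follows by summing over $A$. No other step uses the uniformity of the prior or of the thresholds.

For Theorem 1, give user $i$ the weight $e^\varepsilon\nu_i$ in place of $t$ in the definitions of $s$, $x$, $y$ and $G$. Replace $tn$ by $e^\varepsilon$, and read "uniform in a class" as "distributed according to $\nu$ conditioned on the class". The privacy constraint is again $C[i,h]\le y$, that is, each likelihood is at most the sum of the likelihoods weighted by size. The proofs of Lemmas 2 and 3 and of Theorem 1 then apply, with the bound $t_i$ on the posterior of user $i$. ∎
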